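# How Long Does the Curse of Memory Last? Sharp Escape Times for Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear recurrent network is trained on a short-term kernel plus a memory delayed by $1/\omega$, its loss stalls. Li, Han, E and Li bounded the length of this plateau from below by about $e^{w/\omega}$, where $w$ is the smallest decay rate in the network. We ask when the plateau ends. For a short-term kernel $a^*e^{-w^*t}$, every width $m\ge2$, and an open set of initializations, we find the escape time up to constant factors. If an unused neuron decays more slowly than the short-term kernel, the time is $\omega^2e^{2w/\omega}$. Otherwise a sign decides. When the two parts of the target have the same sign, the time is $\omega^{2m+2}e^{(2+1/m)w^*/\omega}$. When their signs differ, the plateau never ends and the weights diverge. The cause is that gradient flow cannot move a decay rate across one of the target's rates. We also treat targets with several short-term modes, and we double the exponent of the known lower bound at every exact fit of the short-term kernel, including for dense networks.

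## 1 Introduction

Long-term dependencies make recurrent neural networks (RNNs) hard to train (Bengio et al., 1994). Li et al. (2021) gave this observation a quantitative form. Their target kernel is an exponential sum plus a bump at time $1/\omega$, and their model is a diagonal linear RNN. Once the network has fitted the exponential sum, the gradient is exponentially small in $1/\omega$, and training reaches an exponentially long plateau.

That analysis is local and gives a lower bound. It does not say whether the bump is ever learned, how long this takes, or what extra width contributes. To find out, one has to follow the parameters over distances of order one, through configurations in which many neurons almost coincide.

We obtain two results.

1. From any exact fit of the short-term kernel, the plateau lasts at least $e^{2w/\omega}$, up to a power of $\omega$. This holds for diagonal and dense networks.
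2. For diagonal networks we determine the escape time up to constants on an open set of initializations. There are three regimes. In the first, the exponent $2$ is attained. In the second, the plateau is permanent at every width. In the third, the exponent is $2+1/k$, where $k-1$ is the number of unused neurons.

## 2 Related Work

The closest result is the plateau theorem of Li et al. (2021; see also 2022), whose model, target and dynamics we adopt. We know of no earlier upper bound on its escape time. Convergence guarantees for RNNs concern targets generated by suitable linear systems (Hardt et al., 2018) or very wide networks (Allen-Zhu et al., 2019). Zucchet & Orvieto (2024) study a different effect of memory, the growing sensitivity to parameters. Learning dynamics on other memory tasks are analyzed by Dinc et al. (2025) and Bordelon et al. (2025). Tong et al. (2026) compute an escape time for a reduced model of a gated recurrence.

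For feed-forward networks, Fukumizu & Amari (2000) and Wei et al. (2008) traced plateaus to overlapping units and the slow transfer of weight between them. Our third regime is a transfer of this kind, forced on units that start well separated. Fractional powers of a perturbation are also familiar from the recovery of nearly colliding exponentials (Batenkov et al., 2021). Here such a power sets a training time.

On the approximation side, Jaeger (2002) and François et al. (2025) limit how much of a long delay a linear recurrence of given width can reproduce. Proposition 3.1 is a continuous-time version of their bounds. Our proofs also use variable projection (Golub & Pereyra, 1973), divided differences (de Boor, 2005), and Łojasiewicz's method of bounding path length by a gradient inequality.

## 3 Problem Formulation

Norms and inner products of functions are those of $L^2[0,\infty)$, and $\mathcal L$ is the Laplace transform. Put $T=1/\omega$. The target is $\bar\rho+g$, where
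$$\bar\rho(t)=\sum_{j=1}^n a_j^*e^{-v_jt},\qquad g(t)=\rho_0(t-T).$$
Here $0<v_1<\dots<v_n$ and $a_j^*\ne0$. The template $\rho_0\not\equiv0$ is continuous, with $|\rho_0(t)|\le c_0e^{-c_1t^2}$ for some $c_0,c_1>0$.

The model has width $m>n$, *weights* $a_i\in\mathbb R$ and *rates* $w_i>0$. Write $\theta=(a,w)$ and $M=m+n$. Its kernel and its loss on white noise are
$$\hat\rho(t)=\sum_{i=1}^ma_ie^{-w_it},\qquad J(\theta)=\|\hat\rho-\bar\rho-g\|^2 .$$
The plateau is at height $\|g\|^2$. With $u=\hat\rho-\bar\rho$, define the *gain*
$$E=\|g\|^2-J=2\langle u,g\rangle-\|u\|^2. \tag{1}$$
Let $F=\mathcal Lg$, $U=\mathcal Lu$ and $R=F-U$. In training time $\tau$, gradient flow reads
$$\dot a_i=2R(w_i),\qquad \dot w_i=2a_iR'(w_i). \tag{2}$$
Its speed is $\gamma=|\nabla J|$, and $\dot E=\gamma^2$. Thus path length equals $\int dE/\gamma$, and Cauchy–Schwarz gives
$$|\theta(\tau')-\theta(\tau)|^2\le(\tau'-\tau)\,\big(E(\tau')-E(\tau)\big). \tag{3}$$

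**Escape time.** Set $\tau_\omega(\delta)=\inf\{\tau:E(\tau)>\delta\}$. If $\hat\rho=\bar\rho$ initially, this is the hitting time of Li et al.

All statements below hold for sufficiently small $\omega$. The positive constants in $\lesssim$ and $\asymp$ may depend on $m$, $\bar\rho$, $\rho_0$ and the initialization $\theta_0$, but not on $\omega$.

**Proposition 3.1.** $\sup_\theta E(\theta)\lesssim\omega$.

The proof is in Appendix A. A fixed $\delta$ is therefore never reached, and the most one can ask for is $\delta\asymp\omega$.

**Definition 3.1.** A parameter is a *regular fit* if its $m$ rates are distinct, $n$ *active* neurons equal the pairs $(a_j^*,v_j)$, and the other $m-n$ *spare* neurons have weight zero. Let $\mathcal B$ be the set of $\theta_0$ from which gradient flow for the target $\bar\rho$ alone converges to a regular fit $\theta^\infty$.

The set $\mathcal B$ does not depend on $\omega$ and contains every regular fit. By Lemma B.5, it is open and $\theta^\infty$ depends continuously on $\theta_0$.

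## 4 Analysis of Escape Times

The first result also covers the dense model $\hat\rho(t)=c^\top e^{Wt}b$, with $W$ stable and $\theta=(c,W,b)$. Its rates are the eigenvalues of $-W$. The proof is in Appendix A.

**Theorem 4.1 (Lower bound at every fit).** *In the diagonal or dense model, suppose that $\hat\rho=\bar\rho$ at $\theta_0$. Let $w_{\min}$ be the smallest real part of an initial rate. For $\delta\ge e^{-w_{\min}/\omega}$,*
$$\tau_\omega(\delta)\gtrsim\omega^{4M}e^{2w_{\min}/\omega}.$$
*For the momentum dynamics $\ddot\theta+\mu\dot\theta=-\nabla J$, with $\mu\ge0$ and $\dot\theta(0)=0$, the escape time is $\gtrsim\omega^{2M}e^{w_{\min}/\omega}$.*

The main result concerns the flow (2) and is proved in Appendix B. A nonpositive template is covered by reversing all signs.

**Theorem 4.2 (Sharp escape times).** *Let $\rho_0\ge0$ and $\theta_0\in\mathcal B$, and let $w_{\rm sp}$ be the smallest spare rate of $\theta^\infty$. There is $c_*>0$ such that the following holds whenever $\delta=\delta(\omega)\le c_*\omega$ and $\omega\log\delta\to0$.*

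*(a) If $w_{\rm sp}<v_1$, then*
$$\tau_\omega(\delta)\asymp\omega^2e^{2w_{\rm sp}/\omega}.$$

*(b) If $w_{\rm sp}>v_1$ and $a_1^*<0$, then $\tau_\omega(\delta)=\infty$. The flow exists for all time,*
$$\sup_\tau E(\tau)\lesssim\omega^{-2M}e^{-2v_1/\omega},\qquad\text{and}\qquad |a(\tau)|\to\infty\ \text{ as }\tau\to\infty.$$

*(c) If $a_1^*>0$ and all spare rates lie in $(v_1,v_2)$, where $v_2=\infty$ when $n=1$, then with $k=m-n+1$,*
$$\tau_\omega(\delta)\asymp\omega^{2k+2}e^{(2+1/k)v_1/\omega}.$$

For $n=1$, which includes the running example of Li et al., the three cases exhaust $\mathcal B$. At width two, case (c) gives $\omega^6e^{5v_1/(2\omega)}$.

The mechanism is as follows. After a short transient, $u$ stays close to the projection of $g$ onto the $M$ exponentials with rates $w_i$ and $v_j$. If this projection has norm $\varepsilon$, the gain is about $\varepsilon^2$. It is quadratic in the small overlap with the bump, which explains the exponent $2$. Lowering any rate increases $\varepsilon$. However, the coefficients of the projection alternate in sign and blow up when two rates meet. The order of the $M$ rates is therefore preserved, and only a neuron already below $v_1$ can travel toward zero and reach the bump. In (a), a spare neuron does so. In (b), there is no such neuron.

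**The fractional exponent.** In (c), the active neuron sits just below $v_1$, but it cannot leave while it carries the weight $a_1^*$. The spare neurons must first take that weight over. The fit imposes $\prod_{i\le k}|w_i-v_1|\asymp\varepsilon$, and the transfer occurs when all $k$ distances are of order $\varepsilon^{1/k}$. A rearrangement at this scale changes the gain by only $T\varepsilon^{2+1/k}$, yet it moves the weights by order one. By (3), it takes time at least of order $1/(T\varepsilon^{2+1/k})$, and we show that this is attained. Substituting $\varepsilon\asymp T^ke^{-v_1T}$ gives (c).

**The role of width.** Adding fast spare neurons lowers the exponent in (c) toward $2$, and never removes the trap in (b). A single spare neuron below $v_1$ removes the trap and gives a smaller exponent than any number of fast ones. In particular, (b) is a failure of optimization: by (a), the same architecture can gain order $\omega$ on the same target.

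## 5 Conclusion

The memory plateau has a sharp length, decided by the order of the rates and by one sign. It can be infinite, and its exponent can depend on the width. Two situations are not settled here. For initializations that lead to fits with coincident rates, we have only Theorem 4.1, and only at exact fits. For $n\ge2$, case (c) excludes spare rates above $v_2$, where several transfers may be needed in succession.

## Appendix A. General Bounds on the Gain

Call the $M$ numbers $w_1,\dots,w_m,v_1,\dots,v_n$ the *nodes* $\lambda_l$. Put
$$D(s)=\prod_l(s+\lambda_l),\qquad V=\{f:\mathcal Lf=q/D,\ \deg q<M\}.$$
Then $u\in V$. When the nodes range over a compact subset of $\{\operatorname{Re}s>0\}$, compactness gives $\|f\|\asymp\|q\|$ for any fixed norm on polynomials.

We use the Hermite–Genocchi formula
$$h[x_0,\dots,x_j]=\int_{\Sigma_j}h^{(j)}\Big(x_0+\sum_{l=1}^j\xi_l(x_l-x_0)\Big)d\xi,\qquad\Sigma_j=\Big\{\xi\ge0:\sum_l\xi_l\le1\Big\}.$$
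Laplace inversion shows that $\langle f,g\rangle$ is, up to sign, the divided difference of $q(-s)F(s)$ at the nodes. Since $|F^{(j)}(s)|\lesssim T^je^{-T\operatorname{Re}s}$ on compact sets,
$$|\langle f,g\rangle|\lesssim T^{M-1}e^{-T\min_l\operatorname{Re}\lambda_l}\|f\|,\qquad f\in V. \tag{4}$$
Also, (1) gives $E\le\langle u,g\rangle^2/\|u\|^2$ for $u\neq0$.

**Proof of Proposition 3.1.** Let $\mathcal K(t)=\sup\{f(t)^2:f\in V,\|f\|\le1\}$. This is the sum of squares of an orthonormal basis, so $\int\mathcal K=M$. It is nonincreasing, because left shifts map $V$ contractively into itself. Hence $\mathcal K(t)\le M/t$, and
$$|\langle u,g\rangle|\le\|u\|\Big(\sqrt{2M/T}\,\|\rho_0\|_{L^1(\mathbb R)}+\|g\|_{L^2[0,T/2]}\Big)\lesssim\sqrt\omega\,\|u\|.\qquad\square$$

**Proof of Theorem 4.1.** Each $v_j$ is an initial rate. While $|\theta-\theta_0|\le\omega^m$, the characteristic polynomial changes by $O(\omega^m)$, so the rates move by $O(\omega)$. By (4), $E\lesssim T^{2M-2}e^{-2w_{\min}T}$ in this ball, which is less than $\delta$. The trajectory must leave the ball to escape, and (3) gives the first bound. With momentum, $|\dot\theta|^2/2-E$ is nonincreasing. Thus $|\dot\theta|^2\le2E$, which gives the second bound. $\square$

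## Appendix B. Proof of Theorem 4.2

We first describe the projection of $g$ onto $V$. We then show that the flow enters a thin neighborhood of this projection and stays there until some rate becomes small. Finally, we compute the time spent in that neighborhood.

Let $2\beta$ be the smallest rate of $\theta^\infty$, and put $\kappa=\beta/100$. Let $\Phi(s)=\int_0^s\prod_j(x-v_j)^2dx$, and choose $\Lambda$ with
$$\Phi(\Lambda)>m\,\Phi(1+\max_iw_i^\infty).$$
Set $I=[\kappa,\Lambda]$. Order the nodes as $\lambda_1\le\dots\le\lambda_M$, and put $Z(s)=\prod_l(\lambda_l-s)$.

For $w\in I^m$ and $f\in V$, each derivative of $\mathcal Lf=q/D$ is $O(\|f\|)$ on $I$. At a simple node, the coefficient of $e^{-\lambda_lt}$ in $f$ is
$$-q(-\lambda_l)/Z'(\lambda_l). \tag{5}$$

### B.1 Preliminary Estimates

Let $u^\sharp$ be the orthogonal projection of $g$ onto $V$. Define
$$\varepsilon(w)=\|u^\sharp\|,\qquad d=u^\sharp-u,\qquad U=\frac pD,\qquad\mathcal Lu^\sharp=\frac{p^\sharp}D,\qquad R^\sharp=F-\mathcal Lu^\sharp.$$
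Then $E=\varepsilon^2-\|d\|^2$ and $R=R^\sharp+\mathcal Ld$. Using the basis $s^j/D$ shows that $\varepsilon^2$ is smooth in $w$, even where nodes coincide.

**Lemma B.1.** *Uniformly for $w\in I^m$, $x\in I$ and $s\in[\lambda_1,\Lambda]$,*
$$\varepsilon\asymp p^\sharp(-x)\asymp e^{-\lambda_1T}\prod_{l\ge2}\frac1{\lambda_l-\lambda_1+\omega}, \tag{6}$$
$$R^\sharp=ZS\ \text{ with }\ S(s)\asymp\frac{\varepsilon}{s-\lambda_1+\omega},\qquad-\frac{\partial\varepsilon^2}{\partial w_i}\asymp\frac{\varepsilon^2}{w_i-\lambda_1+\omega}. \tag{7}$$
*Moreover, $|(R^\sharp)^{(j)}(s)|\lesssim T^j\varepsilon$ for each fixed $j$.*

*Proof.* Uniformly on $[0,\Lambda]$,
$$(-1)^jF^{(j)}(s)=T^je^{-sT}\Big(\int_{\mathbb R}e^{-st}\rho_0(t)\,dt+o(1)\Big), \tag{8}$$
and the integral is positive. By Leibniz's rule, $h=DF$ satisfies $(-1)^jh^{(j)}(s)\asymp T^je^{-sT}$ on $I$. Since $[0,1/j]^j\subset\Sigma_j\subset[0,1]^j$, the Hermite–Genocchi formula gives
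$$(-1)^jh[x_0,\dots,x_j]\asymp e^{-x_0T}\prod_{l=1}^j\frac1{x_l-x_0+\omega}$$
for points of $I$ whose smallest member is $x_0$.

Orthogonality says that $R^\sharp$ vanishes at the nodes, with multiplicity. So $p^\sharp$ is the Hermite interpolant of $h$, and Newton's formula gives
$$p^\sharp(-x)=\sum_{j=1}^M(-1)^{j-1}h[\lambda_1,\dots,\lambda_j]\prod_{l<j}(x+\lambda_l).$$
Every term is positive and at most a constant times the last. As $\varepsilon\asymp\|p^\sharp\|$, this proves (6). The interpolation remainder gives $S(s)=(-1)^Mh[\lambda_1,\dots,\lambda_M,s]/D(s)$, which proves the estimate for $S$.

For distinct nodes, $\varepsilon^2$ is the maximum of (1) over the $M$ coefficients of an element of $V$. The envelope theorem and (5) give $\partial_{w_i}\varepsilon^2=-2p^\sharp(-w_i)S(w_i)$. This extends to all $w$ by continuity. The last assertion follows from (8) and $e^{-\lambda_1T}\lesssim\varepsilon$. $\square$

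In particular, $\varepsilon\lesssim T^Me^{-\kappa T}$ is smaller than every fixed power of $\omega$.

### B.2 An Invariant Neighborhood

Define
$$\mathcal T=\{\theta:\ w\in I^m,\ \|d\|\le\omega^3\varepsilon\}.$$
In $\mathcal T$ we have $E\asymp\varepsilon^2$ and $p(-x)\asymp\varepsilon$ on $I$. We also have $|R^{(j)}|\lesssim T^j\varepsilon$ on $[\lambda_1,\Lambda]$.

**Lemma B.2.** *In $\mathcal T$ the nodes are distinct. Let $\alpha_l$ be the coefficient of $e^{-\lambda_lt}$ in $u$, so that $\alpha_l$ is some $a_i$ or some $-a_j^*$. Then*
$$\operatorname{sign}\alpha_l=(-1)^{l-1},\qquad|\alpha_l|\,|Z'(\lambda_l)|\asymp\varepsilon. \tag{9}$$
*Each $v_j$ is within $O(\varepsilon^{1/m})$ of some $w_i$. For each fixed smooth $\varphi$ vanishing at all $v_j$,*
$$\sum_i\varphi(w_i)\dot w_i=-\sum_i\varphi(w_i)\sigma_i+O(\omega^3\varepsilon^2),\qquad\sigma_i\asymp\frac{\varepsilon^2}{w_i-\lambda_1+\omega}\gtrsim\varepsilon^2. \tag{10}$$

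*Proof.* The function $U=p/D$ has only simple poles, and $p(-\lambda_l)>0$. So the nodes are distinct, and (5) gives (9). At $v_j$, (9) reads $\prod_i|w_i-v_j|\asymp\varepsilon$.

By (2), (5) and (7),
$$\dot w_i=-\sigma_i+2a_i(\mathcal Ld)'(w_i),\qquad\sigma_i=2p(-w_i)S(w_i). \tag{11}$$
For smooth $\psi$, (5) shows that $\sum_l\alpha_l\psi(\lambda_l)$ is, up to sign, the divided difference of $p(-s)\psi(s)$ at the nodes. Hence
$$\Big|\sum_l\alpha_l\psi(\lambda_l)\Big|\lesssim\varepsilon\|\psi\|_{C^{M-1}(I)}. \tag{12}$$
Taking $\psi=\varphi\cdot(\mathcal Ld)'$ proves (10). $\square$

The next estimate needs no bound on the weights and no separation within groups.

**Lemma B.3.** *Let $\theta\in\mathcal T$ and $\gamma\le T^2\varepsilon^2$. Suppose the nodes split into groups of diameter at most $r$, at mutual distances at least $\ell$, where $\varepsilon\le r\le1$ and $0<\ell\le1$. Suppose each group contains at least one $w_i$ and at most one $v_j$. Then*
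$$\|d\|\lesssim T^M\varepsilon\,r\,\ell^{-M^2}.$$

*Proof.* Consider a group of $\nu$ nodes, of which $\nu'\in\{\nu-1,\nu\}$ are model rates. We work on its convex hull. There $R^\sharp$ has $\nu$ zeros, so Rolle's theorem gives $|(R^\sharp)^{(j)}|\lesssim T^M\varepsilon r$ for $j<\nu$.

At a model rate of the group, (2) and (9) give
$$|R'(w_i)|\le\frac\gamma{|a_i|}\lesssim T^2\varepsilon\,r^{\nu-\nu'}\prod_{i'\ne i}|w_i-w_{i'}|,$$
where the product runs over the group. Let $Q$ be the Lagrange interpolant of $R'$ at these $\nu'$ points. The product cancels the Lagrange denominator, so
$$|Q^{(j)}|\lesssim T^2\varepsilon r^{\nu-1-j}\le T^2\varepsilon r,\qquad j\le\nu-2.$$
The function $R'-Q$ has $\nu'$ zeros, and its derivative of order $\nu'$ is $O(T^M\varepsilon)$. Its lower derivatives are therefore $O(T^M\varepsilon r)$. This gives $|R^{(j)}|\lesssim T^M\varepsilon r$ for $1\le j<\nu$. Also $|R(w_i)|\le\gamma\le T^2\varepsilon r$.

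Thus, at one point of each group, the polynomial $D\,\mathcal Ld=D(R-R^\sharp)$ has all derivatives of order less than $\nu$ bounded by $O(T^M\varepsilon r)$. These are $M$ Hermite data for a polynomial of degree less than $M$. The confluent Vandermonde matrix has bounded entries and determinant $\gtrsim\ell^{M^2}$ in absolute value. Cramer's rule finishes the proof. $\square$

**Lemma B.4.** *A trajectory in $\mathcal T$ stays in $\mathcal T$ as long as $w\in I^m$.*

*Proof.* Suppose $\|d\|=\omega^3\varepsilon$. Put $\ell_0=\omega^{M+4}$ and $\ell_{j+1}=\ell_j^{M^2+1}$. For some $j<M^2$, no distance between nodes lies in $(\ell_{j+1},\ell_j)$. Take $r=\ell_{j+1}$ and $\ell=\ell_j$.

Since $2r<\ell$, being within distance $r$ is an equivalence relation on the nodes. Each class contains at most one $v_j$. It contains a model rate by Lemma B.2, because $\varepsilon^{1/m}=o(r)$. If $\gamma\le T^2\varepsilon^2$, Lemma B.3 would give $\|d\|\lesssim\omega^4\varepsilon$, a contradiction. Hence $\gamma>T^2\varepsilon^2$, and (7) yields
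$$\frac d{d\tau}\big(\omega^6\varepsilon^2-\|d\|^2\big)=\frac d{d\tau}\big(E-(1-\omega^6)\varepsilon^2\big)\ge\gamma^2-CT\varepsilon^2\gamma>0.\qquad\square$$

### B.3 Entering and Leaving the Plateau

**Lemma B.5.** *The set $\mathcal B$ is open, and $\theta_0\mapsto\theta^\infty$ is continuous. At some time $\tau_0=O(T)$, we have $\theta(\tau_0)\in\mathcal T$ and $|\theta(\tau_0)-\theta^\infty|\lesssim\omega$.*

*Proof.* Work in a small fixed ball around $\theta^\infty$. Let $w_{(j)}$ be the active rate near $v_j$. Formula (5) at $v_j$ gives $|w_{(j)}-v_j|\lesssim\|u\|$.

The functions $\mathcal Ld$ and $R$ agree at the nodes, with multiplicity. The nodes are separated except within the pairs $(w_{(j)},v_j)$, and the active weights are bounded away from zero. By compactness and (2),
$$\|d\|\lesssim\sum_i|R(w_i)|+\sum_j\big|R[w_{(j)},v_j]\big|\lesssim\gamma+\|u\|\,(T^2\varepsilon+\|d\|).$$
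Shrink the ball so that $\|u\|$ is small, and use $\|u\|\le\varepsilon+\|d\|$. Absorbing terms gives $\|d\|\lesssim\gamma+T^2\varepsilon^2$.

Outside $\mathcal T$, it follows that $\gamma\gtrsim\|d\|>\omega^3\varepsilon\gg|\nabla\varepsilon^2|$. Therefore
$$\frac d{d\tau}\|d\|^2\le-\frac{\gamma^2}2\le-c\gamma\|d\|.$$
So $\|d\|$ decays exponentially, and the path length is at most a constant times its starting value.

For $g=0$ the same argument applies with $\varepsilon=0$ and $d=-u$. Trajectories starting near $\theta^\infty$ then converge exponentially to nearby regular fits. Together with continuous dependence on initial data, this proves the first sentence of the lemma.

At time $C\log T$, the trajectory from $\theta_0$ for $g=0$ is within $\omega$ of $\theta^\infty$. On a compact neighborhood of this trajectory, adding $g$ changes the vector field by $O(e^{-cT})$. By Grönwall's inequality, the actual trajectory is within $2\omega$ of $\theta^\infty$ at that time, so $\|d\|\lesssim\omega$. Since $\varepsilon\gtrsim e^{-v_1T}$, it enters $\mathcal T$ after a further time $O(T)$ and distance $O(\omega)$. $\square$

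Let $\tau_1\le\infty$ be the first time after $\tau_0$ at which $\lambda_1=\kappa$. By (10), $\sum_i\Phi(w_i)$ decreases whenever $\max_iw_i\ge v_n+1$. It therefore never exceeds $m\Phi(1+\max_iw_i^\infty)$, and no rate reaches $\Lambda$. By (3), the weights cannot blow up in finite time.

Hence **the trajectory stays in $\mathcal T$ from $\tau_0$ to $\tau_1$, and the order of the nodes does not change.** Up to $\tau_1$ the gain is $O(T^{2M}e^{-2\kappa T})$, which is less than $\delta$. So $\tau_\omega(\delta)\ge\tau_1$.

**Lemma B.6.** *If $\tau_1<\infty$ and $\lambda_2(\tau_1)\ge3\beta/2$, then $\tau_\omega(c_*\omega)\le\tau_1+O(e^{2\kappa T})$ for a constant $c_*>0$.*

*Proof.* Let $(a_1,w_1)$ be the slowest neuron, and put $K=2^{M+4}$. Consider the maximal interval after $\tau_1$ on which $|\theta-\theta(\tau_1)|\le\beta/4$ and $w_1\ge K\omega$. There $w_1\le\beta/3$, the other nodes lie in $[\beta,\Lambda+\beta]$, and $E\gtrsim e^{-2\kappa T}$.

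Write $u=a_1e^{-w_1t}+\tilde u$. The function with Laplace transform
$$\frac{\sqrt{2w_1}}{s+w_1}\prod_{l\ge2}\frac{\lambda_l-s}{\lambda_l+s}$$
has norm one and is orthogonal to $\tilde u$. Pairing it with $u$ gives $|a_1|\le2^M\sqrt{2w_1}\|u\|$. Hence $\|\tilde u\|\lesssim\|u\|$ and $|a_1U'(w_1)|\le2^M\|u\|^2/w_1$.

By (4), $|\langle\tilde u,g\rangle|\lesssim T^Me^{-\beta T}\|u\|$. This is negligible compared with $\langle u,g\rangle=(\|u\|^2+E)/2\ge\|u\|\sqrt E$. Thus $a_1F(w_1)\ge(\|u\|^2+E)/4$. By (8), $-F'\ge TF/2$, so
$$\gamma\ge-\dot w_1\ge\frac T8\big(\|u\|^2+E\big). \tag{13}$$
The interval therefore lasts at most $64/(T^2E(\tau_1))$. Its path length is at most
$$\frac8T\log\frac{\|g\|^2}{E(\tau_1)}\le17\kappa<\frac\beta4.$$
So it ends with $w_1=K\omega$.

While $K\omega\le w_1\le2K\omega$, we have $F(w_1)\gtrsim1$. If $R(w_1)\ge F(w_1)/2$, then $\gamma\gtrsim1$ by (2). Otherwise $\|u\|^2\ge2w_1U(w_1)^2\gtrsim\omega$, and $\gamma\gtrsim1$ by (13). Crossing this range takes path length at least $K\omega$, so it increases $E$ by $\gtrsim\omega$. $\square$

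### B.4 Cases (a) and (b)

**Proof of (a).** Label the slowest spare neuron $1$. Suppose that $w_1\le w_{\rm sp}+\eta$ and that the other spare rates are within $\eta$ of their values in $\theta^\infty$, for a small fixed $\eta>0$. By Lemma B.2, the $n$ active rates are then within $o(1)$ of the $v_j$. So every spare rate is separated from all other nodes.

Equations (6) and (9) give $\varepsilon\asymp e^{-w_1T}$ and $|a_i|\asymp\varepsilon$ for the spare neurons. By (11),
$$-\dot w_1\asymp T\varepsilon^2,\qquad|\dot w_i|\lesssim\varepsilon^2\quad\text{for the other spare neurons}.$$
The latter move by $O(\omega)$ in total, so the supposition persists up to $\tau_1$. Therefore
$$\tau_1-\tau_0\asymp\int_\kappa^{w_{\rm sp}+O(\omega)}\omega e^{2wT}dw\asymp\omega^2e^{2w_{\rm sp}T}.$$
Lemmas B.5 and B.6 complete the proof. $\square$

**Proof of (b).** At $\tau_0$, the two smallest nodes are $v_1$ and its active rate. The coefficient at $v_1$ is $-a_1^*>0$, so (9) forces $\lambda_1=v_1$. The order is preserved, hence $\tau_1=\infty$. The bound on $E$ follows from (6).

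If $|a|$ did not tend to infinity, the trajectory would have a limit point in $\mathcal T$. A limit point of a gradient flow is critical. At this point the weights are nonzero and the rates are distinct. By (2), $DR=h-p$ would have $2m>M$ zeros in $I$, counted with multiplicity. But its $M$-th derivative $h^{(M)}$ has no zero there, contradicting Rolle's theorem. $\square$

### B.5 Case (c)

Write $v=v_1$ and $a^*=a_1^*>0$. By (9), we now have $\lambda_2=v$. Label its active neuron and the spare neurons so that
$$w_1<v<w_2<\dots<w_k.$$
All times below lie between $\tau_0$ and $\tau_1$.

**(1) Isolating the first $k$ neurons**

If $n\ge2$, fix $w_k^\infty<s_0<s_1<s_2<v_2$. Take a smooth $\varphi\ge0$ that is positive exactly on $(s_0,s_2)$. While $w_k\le s_1$, Lemma B.2 keeps the remaining $n-1$ rates within $o(1)$ of $v_2,\dots,v_n$.

The quantity $\Psi=\sum_{i\le k}\int_0^{w_i}\varphi$ starts at zero. Whenever $\Psi\ge\frac12\int_0^{s_1}\varphi$ and $w_k\le s_1$, we have $\varphi(w_k)\gtrsim1$, so $\dot\Psi<0$ by (10). Thus $w_k$ never reaches $s_1$. By (9), the remaining rates are then within $O(\varepsilon)$ of $v_2,\dots,v_n$.

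Fix a smooth cutoff $\chi\ge0$ equal to $1$ on $[\kappa,s_1]$ and $0$ on $[s_2,\Lambda]$. If $n=1$, take $\chi=1$.

Put $x_i=w_i-v$, $\Delta=w_k-w_1$ and $N(s)=\prod_{i\le k}(s-w_i)$. From (9),
$$\prod_{i\le k}|x_i|\asymp\varepsilon,\qquad|a_i|\,|x_i|\,|N'(w_i)|\asymp\varepsilon\quad(i\le k). \tag{14}$$
In particular $\Delta\gtrsim\varepsilon^{1/k}$, and $|R'(w_i)/N'(w_i)|\lesssim\gamma|x_i|/\varepsilon$. Lagrange interpolation gives, for $s\in[w_1,w_k]$ and some $\xi_s$ in that interval,
$$R'(s)=\frac{R^{(k+1)}(\xi_s)}{k!}N(s)+O\Big(\frac\gamma\varepsilon\sum_{i\le k}|x_i|\prod_{i'\le k,\,i'\ne i}|s-w_{i'}|\Big). \tag{15}$$

Let $w^\circ=(v,\dots,v,v_2,\dots,v_n)$ and $\varepsilon_*=\varepsilon(w^\circ)$. Lemma B.1 gives $\varepsilon_*\asymp T^ke^{-vT}$. For $|w-w^\circ|_\infty\le\omega$, it also gives
$$\varepsilon(w)\asymp\varepsilon_*,\qquad|\varepsilon(w)^2-\varepsilon_*^2|\lesssim T\varepsilon_*^2\,|w-w^\circ|_\infty. \tag{16}$$
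Define
$$\Gamma=T\varepsilon_*^{2+1/k},\qquad y=\frac{E-\varepsilon_*^2}{\Gamma}.$$
Since $1/\Gamma\asymp\omega^{2k+2}e^{(2+1/k)vT}$ and $\lambda_2=v\ge2\beta$, Lemma B.6 reduces the claim to $\tau_1\asymp1/\Gamma$.

**(2) A gradient inequality**

If $\Delta\ge\omega$, then $\sum_{i\le k}x_i^2\ge\omega^2/2$. Applying (10) with $\varphi(s)=\chi(s)(s-v)^2$ gives $\gamma\ge2c\varepsilon^2$ for a constant $c\in(0,1)$. Call a time *slow* if $\gamma\le c\varepsilon^2$, and *fast* otherwise.

At a slow time, $\Delta<\omega$ and $\varepsilon\asymp\varepsilon_*$. By (8) and $|U^{(k+1)}|\lesssim\varepsilon$,
$$(-1)^{k+1}R^{(k+1)}\asymp T\varepsilon\quad\text{on }[w_1,w_k].$$
Integrate (15) over the longest gap $[w_i,w_{i+1}]$, $i<k$. On this gap $N$ has constant sign and $\int|N|\gtrsim\Delta^{k+1}$. By (2), the integral of $R'$ is at most $\gamma$ in absolute value. Thus
$$T\varepsilon\Delta^{k+1}\lesssim\gamma+\gamma\Delta^{k+1}/\varepsilon.$$
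The last term is at most $\varepsilon\Delta^{k+1}$ and can be absorbed. So $\gamma\gtrsim T\varepsilon\Delta^{k+1}$. In particular $\Delta^{k+1}\lesssim\varepsilon$, and $\Delta$ is exponentially small in $T$.

Lemma B.3, with $r=\Delta$ and $\ell\asymp1$, gives $\|d\|^2\lesssim T^{2M}\varepsilon^2\Delta^2\lesssim\varepsilon^2\Delta$. With (16), this yields
$$|E-\varepsilon_*^2|\lesssim T\varepsilon_*^2\Delta=o(\varepsilon_*^2). \tag{17}$$
Hence $1+|y|\lesssim\Delta\varepsilon_*^{-1/k}$, and
$$\gamma\gtrsim\Gamma(1+|y|)^{k+1}\qquad\text{at every slow time}. \tag{18}$$

**(3) The upper bound**

At fast times, $\dot E\gtrsim E^2$. Their total duration is therefore $\lesssim1/E(\tau_0)\lesssim e^{2vT}=o(1/\Gamma)$.

At slow times, (18) gives $\dot y\gtrsim\Gamma(1+|y|)^{2k+2}$. Since $y$ is nondecreasing, their total duration is $\lesssim1/\Gamma$. Thus $\tau_1\lesssim1/\Gamma$.

**(4) The weights are frozen until the first slow time**

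Let $A=(a_1-a^*)^2+\sum_{i=2}^ka_i^2$, so that $A(\tau_0)\lesssim\omega^2$. Since $R=\mathcal Ld$ at the nodes, (2) gives
$$\dot A/4=\sum_l\alpha_l\,\chi(\lambda_l)\,\mathcal Ld(\lambda_l)+a^*\big(R(v)-R(w_1)\big).$$
The sum is $O(\omega^3\varepsilon^2)$ by (12).

While $a_1\ge a^*/2$, (14) gives $|x_1|\prod_{i=2}^k(w_i-w_1)\lesssim\varepsilon$, and hence $|x_1|\lesssim\varepsilon^{1/k}$. For $s\in[w_1,v]$, this product bounds both $|N(s)|$ and each term of the sum in (15). Therefore $|R'(s)|\lesssim T^{k+1}\varepsilon^2+\gamma$ there. At fast times we obtain
$$|\dot A|\lesssim\omega^3\varepsilon^2+\varepsilon^{1/k}(T^{k+1}\varepsilon^2+\gamma)\lesssim\omega^3\gamma.$$
The path length over fast times is $\lesssim\int dE/E\lesssim T$. By continuity, $A\lesssim\omega^2$ until the first slow time $\tau_2$. Such a time exists, because (14) gives $a_1(\tau_1)\lesssim\varepsilon$. We conclude that
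$$a_1(\tau_2)=a^*+O(\omega).$$

**(5) The lower bound**

Fix a large constant $Y\ge1$. Let $\tau_3$ and $\tau_4$ be the first times from $\tau_2$ on at which $y\ge-Y$ and $y\ge Y$, respectively. Both precede $\tau_1$, since $E(\tau_1)\gtrsim e^{-2\kappa T}\gg\varepsilon_*^2$.

On $[\tau_2,\tau_3]$, (17) shows that $E\asymp\varepsilon_*^2$ and that $E$ increases by $o(\varepsilon_*^2)$. The fast times in this interval thus contribute path length $o(1)$. By (18), the slow times contribute at most
$$C\int_{-\infty}^{-Y}(1+|y|)^{-k-1}dy\lesssim Y^{-k}.$$
Hence $a_1(\tau_3)\ge a^*-CY^{-k}-o(1)$.

At $\tau_4$, (14) gives $a_1\lesssim\varepsilon/|x_1|^k$. If $|x_1|\ge\omega$, this is $o(1)$. Otherwise, lower $w_2,\dots,w_k$ to $v$. This increases $\varepsilon$ by (7), and (16) applies to the resulting rates. It follows that $\varepsilon\lesssim\varepsilon_*$ and
$$Y\Gamma\le\varepsilon^2-\varepsilon_*^2\lesssim T\varepsilon_*^2\big(|x_1|+\varepsilon_*\big).$$
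So $|x_1|\gtrsim Y\varepsilon_*^{1/k}$. In both cases, $a_1(\tau_4)\le CY^{-k}+o(1)$.

The constants $C$ do not depend on $Y$. Choose $Y$ so that $a_1(\tau_3)-a_1(\tau_4)\ge a^*/2$ for small $\omega$. Then $\tau_4>\tau_3$, and $E$ increases by at most $2Y\Gamma$ between these times. By (3),
$$\tau_1\ge\tau_4-\tau_3\ge\frac{(a^*)^2}{8Y\Gamma}.$$
This proves (c) and completes the proof of Theorem 4.2. $\square$
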